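# Uniform mixing and critical orbits for interval maps with negative Schwarzian derivative

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider covering maps of the interval with non-flat critical points, nonpositive Schwarzian derivative, only repelling cycles, and an absolutely continuous invariant probability. We prove that correlations of observables of bounded variation decay against $L^1$ if and only if every critical orbit is finite. This is also equivalent to $\psi$-mixing of the itinerary. The itinerary is $\phi$-mixing if and only if no critical point is recurrent and the images of cylinders have lengths bounded below. For unimodal maps the second condition follows from the first. In each case the decay is either exponential or absent.

*Keywords*: mixing coefficients, decay of correlations against $L^1$, critical points, logistic family.

*AMS classification*: 37A25, 37E05, 60G10.

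Maume-Deschamps [Ma] estimates cylinder probabilities and the potential of a dynamical system under a hypothesis called $\Phi_{\mathcal C}$-mixing. It was designed to be weaker than the $\psi$-mixing used by Csiszár [Cs], and piecewise expanding maps satisfy it once time is reversed. In that form it means decay of correlations against $L^1$, an assumption also used in statistical learning [HS] and for rare events [AFV]. We ask which maps with critical points satisfy it, in either direction of time.

The closest earlier work is that of Aaronson and Nakada [AN] on mixing piecewise expanding maps. There the itinerary is always $\phi$-mixing backward in time. If the density is bounded below, it is $\phi$-mixing forward exactly when the map has big images, and it is then $\psi$-mixing. For maps with critical points, exponential decay against *bounded* observables was proved in [KN, Y] and characterized in [NS, RL]. To our knowledge, the uniform coefficients of these maps have not been characterized.

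Let $I=[0,1]$ and let $m$ be Lebesgue measure. The following assumption is in force throughout.

**Assumption 1**

1. $T:I\to I$ is $C^1$, its critical set $\mathrm{Cr}$ is finite, and $T$ is $C^3$ outside $\mathrm{Cr}$. Near each $c\in\mathrm{Cr}$ we have $|T'(x)|\asymp|x-c|^{\ell(c)-1}$ with $\ell(c)>1$.
2. $T'''/T'-\frac32(T''/T')^2\le0$ outside $\mathrm{Cr}$.
3. All periodic points are hyperbolic repelling.
4. $T$ is covering: every nondegenerate interval is mapped onto $I$ by some iterate.
5. $T$ preserves a probability $\mu=hm$.

Put $S=\mathrm{Cr}\cup\{0,1\}$, and let $A_i$ be the components of $I\setminus S$. The *cylinders* of depth $n$ are the nonempty sets $A_{i_0}\cap\dots\cap T^{-(n-1)}A_{i_{n-1}}$. They form a partition $\mathcal P_n$ of $I$ up to a finite set, with $\mathcal P_0=\{(0,1)\}$. A cylinder is always taken together with its depth. Each $P\in\mathcal P_n$ is mapped by $T^n$ diffeomorphically onto an open interval $D_P$.

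We say that $T$ has *big images* if $\inf_P|D_P|>0$, the infimum being over all depths. It is *postcritically finite* if every critical orbit is finite. A point $x$ is *recurrent* if $x\in\omega(x)$.

Let $X_0$ have law $\mu$, let $X_j=T^jX_0$, and define the itinerary by $X_j\in A_{\xi_j}$. The potential and the transfer operator are
$$g=\frac{h}{|T'|\,h\circ T},\qquad g_n=\prod_{j<n}g\circ T^j,\qquad \mathcal Lf(y)=\sum_{Tx=y}g(x)f(x).$$
They are defined $\mu$-almost everywhere, and $\mathcal L^nf(X_n)=\mathbb E(f(X_0)\mid X_n)$. The norm $\|\cdot\|_\infty$ refers to $\mu$, and $\bigvee f$ is the total variation of $f$.

**Definition 1** Set
$$\Phi^-(n)=\sup_{\bigvee f\le1}\|\mathcal L^nf-\mu(f)\|_\infty,\qquad \Phi^+(n)=\sup_{k,i}\|\mathbb P(\xi_{k+n}=i\mid\xi_0,\dots,\xi_{k-1})-\mu(A_i)\|_\infty .$$
Let $\phi^+(n)$, $\phi^-(n)$ and $\psi(n)$ be the suprema of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ divided respectively by $\mathbb P(A)$, $\mathbb P(B)$ and $\mathbb P(A)\mathbb P(B)$. The suprema are over $k\ge1$ and events of positive probability $A\in\sigma(\xi_j,\ j<k)$, $B\in\sigma(\xi_j,\ j\ge k+n)$.

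By duality, $\Phi^-(n)$ is the best constant in
$$|\mathrm{Cov}(f(X_0),\varphi(X_n))|\le\Phi^-(n)\,\|\varphi\|_{L^1(\mu)}\bigvee f .$$
Its summability is the hypothesis of [Ma, Section 1.2] for $\mathcal C=BV$. Up to a constant factor and a shift of index, $\Phi^+$ is the coefficient of [Ma, Definition 1] for the itinerary, with no reversal of time.

Our main results are the following.

- $\Phi^+$ and $\phi^+$ decay exponentially if no critical point is recurrent and $T$ has big images. Otherwise neither tends to zero (Theorem 1.2.3).
- $\Phi^-$, $\phi^-$ and $\psi$ decay exponentially if $T$ is postcritically finite. Otherwise none tends to zero, and decay against $L^1$ fails for every nontrivial indicator function (Theorem 1.3.3).

Critical points thus reverse the asymmetry found in [AN]: backward mixing becomes the stronger property. Within our class, the time-reversed hypothesis of [Ma] is equivalent to $\psi$-mixing. Unimodal maps are listed among its examples in [HS, Section 2], and a bound against $L^1(\mu)$ for quadratic maps appears in the appendix of [KKP]. Under Assumption 1, such bounds require finite critical orbits. Bounds against bounded observables are unaffected.

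Zero–one laws for $\phi$-coefficients are known for general mixing sequences [Br], and the necessity of big images for $\phi^+$ is already in [AN]. Decay in the postcritically finite case is to be expected from the classical conjugacy to an expanding Markov map [O]. The new points are the two obstructions coming from the critical orbits, and uniform forward mixing without a Markov partition.

Section 1.1 collects distortion estimates. Section 1.2 treats forward mixing and Section 1.3 backward mixing. Section 1.4 applies the results to unimodal maps and the logistic family.

## 1.1 Distortion and conditional laws

The letter $K$ denotes constants which may change from line to line and do not depend on the cylinders or their depths. Put $\Lambda=\sup|T'|$. Set $\ell(x)=1$ outside $\mathrm{Cr}$, so that $\ell_n(x)=\prod_{i<n}\ell(T^ix)$ is the local order of $T^n$ at $x$. The set $V=\bigcup_{j\ge0}T^jS$ contains the endpoints of every $D_P$.

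Let $\mathcal L_0$ be the transfer operator for $m$, and $E_n$ the conditional expectation on $\mathcal P_n$ for $m$. The norm $\|\cdot\|_1$ refers to $m$. We use three standard facts (see [MS]).

*Koebe principle.* Let an iterate $F$ of $T$ map an open interval diffeomorphically onto $D$, and let $\rho$ be a positive multiple of $|(F^{-1})'|$. Since $F^{-1}$ has nonnegative Schwarzian derivative, $\rho^{-1/2}$ is concave. For $x,y\in D$, let $d$ be the distance from $y$ to the endpoint of $D$ lying beyond $y$ as seen from $x$. Concavity gives
$$\rho(y)\le\Big(1+\frac{|x-y|}{d}\Big)^2\rho(x)\le d^{-2}\rho(x),\qquad |(\log\rho)'(y)|\le\frac2{\operatorname{dist}(y,\partial D)}.\tag{1}$$

*Non-flatness.* We have $|T'(x)|\asymp\prod_c|x-c|^{\ell(c)-1}$ on $I$. Hence, for intervals $J$ contained in some $A_i$,
$$|TJ|\asymp|J|\prod_{c\in\mathrm{Cr}}\big(\operatorname{dist}(J,c)+|J|\big)^{\ell(c)-1}.\tag{2}$$

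*Covering.* For each $\delta>0$ there is $N$ such that $T^NJ=I$ whenever $|J|\ge\delta$. The lengths $|T^nJ|$ are then bounded below, uniformly over such $J$ and $n\ge0$. Moreover $\mathcal L_0^N\mathbf 1_J\ge\Lambda^{-N}$ almost everywhere. In particular the mesh of $\mathcal P_n$ tends to zero, and $X_k$ is almost surely a function of $(\xi_j)_{j\ge k}$.

For a non-atomic probability $\nu$ and $P\in\mathcal P_n$ with $\nu(P)>0$, define
$$\nu_P=T^n_*(\nu|_P)/\nu(P).$$
Thus $\mu_P$ is the law of $X_n$ given the first $n$ symbols. We have $(\nu_P)_Z=\nu_{P\cap T^{-n}Z}$. A family of non-atomic probabilities is called *stable* if it is closed under these operations. The families $\{m_P\}$ and $\{\mu_P\}$ are stable.

The density $\rho_P$ of $m_P$ satisfies (1) on $D_P$ and vanishes elsewhere. The two families are related by
$$\sum_{P\in\mathcal P_n}\|\mathcal L_0^n(h\mathbf 1_P)-\mu(P)\rho_P\|_1=\|h-E_nh\|_1\longrightarrow0.\tag{3}$$

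**Lemma 1.1.1** *Let $\mathcal F$ be a stable family whose weak closure contains no Dirac mass. There are $K,\alpha>0$ and $\gamma<1$ such that*
$$\nu(Z)\le K\gamma^j,\qquad \nu(J)\le K|J|^\alpha$$
*for all $\nu\in\mathcal F$, all $Z\in\mathcal P_j$ and all intervals $J$.*

*Proof.* By compactness there is $\eta>0$ such that $\nu(J)\le1-\eta$ whenever $\nu\in\mathcal F$ and $|J|\le\eta$. Choose $N$ so that $\mathcal P_N$ has mesh at most $\eta$. For $P\in\mathcal P_N$ with $\nu(P)>0$,
$$\nu(P\cap T^{-N}Z)=\nu(P)\nu_P(Z)\le(1-\eta)\nu_P(Z).$$
The first bound follows by induction.

If $Z\in\mathcal P_j$ and $\nu(Z)>0$, then $\nu_Z(D_Z)=1$. So $|D_Z|>\eta$ and $|Z|>\eta\Lambda^{-j}$. An interval of length at most $\eta\Lambda^{-j}$ meets at most two such cylinders, which gives the second bound. ∎

**Lemma 1.1.2** *Each endpoint of $I$ is periodic or lies on a critical orbit. If no critical point is recurrent, every recurrent endpoint is periodic.*

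*Proof.* Every preimage of an endpoint lies in $S$. So a backward orbit of an endpoint $p$ either meets $\mathrm{Cr}$ or stays in $\{0,1\}$. In the second case $p$ is periodic. If $p$ is recurrent, choose the backward orbit inside $\omega(p)=T\omega(p)$. A critical point $c$ on it would satisfy $c\in\omega(p)=\omega(c)$. ∎

In particular, if $T$ is postcritically finite then $V$ is finite and $T$ has big images. No critical point is then recurrent, since none is periodic.

The next lemma is a real version of the bounded criticality argument for non-recurrent maps (compare [CJY]).

**Lemma 1.1.3** *Assume that no critical point is recurrent. There are $\delta_0,\alpha,K>0$ such that, for $P\in\mathcal P_n$ and intervals $J'\subset J\subset P$ with $|T^nJ|\le\delta_0$,*
$$\frac{|J'|}{|J|}\le K\Big(\frac{|T^nJ'|}{|T^nJ|}\Big)^{\alpha}.\tag{4}$$
*If $T$ is postcritically finite and $J'$, $J$, $P$ have a common endpoint $x$, then (4) holds with $\alpha=1/\ell_n(x)$.*

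*Proof.* By Lemma 1.1.2, we can choose $\delta\in(0,1)$ smaller than $\inf_{j\ge1}|T^jz-z|$ for every non-periodic $z\in S$. Periodic endpoints are repelling, so for small $\delta$ we also have the following. If an interval $W$ contains a periodic endpoint and $|T^iW|<\delta$ for $0\le i\le k$, then $T^k$ is a diffeomorphism of uniformly bounded distortion on $W$. Indeed these lengths grow geometrically, and $\log|T'|$ is Lipschitz near the cycle.

By covering, choose $\delta_0$ so that an interval has length less than $\delta$ as soon as one of its iterates has length at most $4\delta_0$.

Take $x\in\overline J$, and put $v=T^nx$, $J_i=T^iJ$ and $W_n=I\cap(v-2\delta_0,v+2\delta_0)$. Let $W_i$ be the component of $T^{-(n-i)}W_n$ containing $J_i$. Then $|W_i|<\delta$ and $TW_i\subset W_{i+1}$. Hence each non-periodic point of $S$ belongs to at most one $W_i$.

Let $n'$ be the first index for which $W_{n'}$ contains a periodic endpoint, with $n'=n$ if there is none. Split the time interval $[0,n)$ into the following blocks:

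- the terminal block $[n',n)$;
- at most $|S|$ single steps $i<n'$ for which $W_i$ meets $S$;
- at most $|S|+1$ runs during which $W_i$ avoids $S$.

Put $\tau_i=\operatorname{dist}(J_i,I\setminus W_i)/|J_i|$, so that $\tau_n\ge1$. We claim that, for each block $[i,j)$, a lower bound on $\tau_j$ gives one on $\tau_i$. Note that $T^{j-i}$ sends the boundary of $W_i$ relative to $I$ outside $W_j$.

For the terminal block the claim follows from bounded distortion. For a single step, (2) gives $|T'|\le K|J_{i+1}|/|J_i|$ on the $|J_i|$-neighbourhood of $J_i$, so $\tau_i\ge\min(1,\tau_{i+1}/K)$. For a run, $T^{j-i}$ maps the open interval $W_i$ diffeomorphically onto $W_j$. If $\tau_j\ge\tau$, then (1) bounds its distortion, in terms of $\tau$, on the preimage of the $\frac\tau2|J_j|$-neighbourhood of $J_j$. This proves the claim.

The number of blocks is bounded. Hence the runs and the terminal block have uniformly bounded distortion on the corresponding $J_i$. They change the ratio $r_i=|T^iJ'|/|J_i|$ by bounded factors. At a single step, (2) gives $r_i\le Kr_{i+1}^{1/L}$ with $L=1+\sum_c(\ell(c)-1)$. This proves (4).

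For the last assertion, take $x$ to be the common endpoint, and take $2\delta_0$ smaller than the gaps of $V$. Then $W_n\cap V=\{v\}$. At a single step, a point $z\in W_i\cap S$ therefore satisfies $T^{n-i}z=v$. If $z\ne T^ix$, then $T^{n-i}$ has an extremum between these two points, with value in $(W_n\cap V)\setminus\{v\}$. This is impossible, so $z=T^ix$. Now (2) gives $r_i\le Kr_{i+1}^{1/\ell(T^ix)}$, and the assertion follows. ∎

## 1.2 Forward mixing and recurrence of critical points

We first find the obstruction. Each close return of a critical point will divide a local exponent of the conditional laws by the critical order.

**Proposition 1.2.1** *Suppose that the weak closure $\mathcal F$ of $\{\mu_P:\mu(P)>0\}$ contains no Dirac mass. Then $T$ has big images and no critical point is recurrent.*

*Proof.* Lemma 1.1.1 and a passage to the limit give
$$\nu(J)\le K_0|J|^\alpha\qquad(\nu\in\mathcal F).\tag{5}$$
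So the elements of $\mathcal F$ are non-atomic, $\mathcal F$ is stable, and convergence in $\mathcal F$ is uniform convergence of distribution functions.

*A regular element of $\mathcal F$.* By (3), there are $P_n\in\mathcal P_n$ with $\mu(P_n)>0$ such that $\mu_{P_n}-m_{P_n}\to0$ in total variation. Along a subsequence, $m_{P_n}\to\nu^*\in\mathcal F$ and the endpoints of $D_{P_n}$ converge to those of an open interval $D$ carrying $\nu^*$. Choose a compact interval $J^*\subset D$ with $\nu^*(J^*)>0$. By (1), the densities $\rho_{P_n}$ are bounded above and below on $J^*$, uniformly for large $n$. Hence $\nu^*\asymp m$ on $J^*$. Fix $N$ with $T^N(\operatorname{int}J^*)=I$.

*Big images.* Every cylinder $Z$ satisfies $\nu^*(T^{-N}Z)>0$. Thus $(\nu^*_P)_Z$ is defined for some $P\in\mathcal P_N$. It belongs to $\mathcal F$ and is carried by $D_Z$. By (5), $|D_Z|\ge\eta$ for some fixed $\eta>0$.

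*Recurrence.* Fix a point $x$ and a side of $x$. Write $J(s)$ for the interval of length $s$ adjacent to $x$ on that side. Say that $\nu$ has *exponent $\beta$* there if, for some $\kappa,s_0>0$,
$$\nu(J(rs))\ge\kappa r^\beta\nu(J(s))>0\qquad(0<r\le1,\ 0<s\le s_0).$$
For $\nu\in\mathcal F$, (5) forces $\beta\ge\alpha$.

Suppose that $c$ is a recurrent critical point. We claim the following. If $\nu\in\mathcal F$ has exponent $\beta$ on one side of $x$, and $T^kx=c$, then some $\nu'\in\mathcal F$ has exponent $\beta/L$ on one side of $c$, where $L=\ell_{k+1}(x)\ge\ell(c)$.

For $j>k$, let $Z_j\in\mathcal P_j$ be the cylinder adjacent to $x$ on the given side. Take $j$ so large that $|Z_j|\le s_0$. Let $J_j(s)\subset D_{Z_j}$ be the interval of length $s$ adjacent to $T^jx$. Let $t(s)$ be the length of its preimage in $Z_j$, and $t_1(s)$ the length of its preimage in $T^{k+1}Z_j$. Non-flatness gives $t_1\asymp t^L$, with constants independent of $j$.

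Fix $\varepsilon<\eta/2$ with $K_0\varepsilon^\alpha\le1/2$, and let $s\le|D_{Z_j}|-\varepsilon$. Apply (1) to $T^{j-k-1}$, comparing the points at distances $w$ and $rw$ from $T^jx$. Integrating over $0<w<s$ gives $t_1(rs)\ge\varepsilon^2r\,t_1(s)$. Therefore $t(rs)\ge\kappa_1r^{1/L}t(s)$, and
$$\nu_{Z_j}(J_j(rs))\ge\kappa_2r^{\beta/L}\,\nu_{Z_j}(J_j(s)),\tag{6}$$
with $\kappa_1,\kappa_2>0$ independent of $j$. By (5), $J_j(|D_{Z_j}|-\varepsilon)$ has $\nu_{Z_j}$-measure at least $1/2$. So (6) also gives $\nu_{Z_j}(J_j(s))\ge\kappa_2s^{\beta/L}/2$.

Now choose a subsequence along which $T^jx\to c$, the intervals $D_{Z_j}$ lie on the same side of $T^jx$, and $\nu_{Z_j}\to\nu'$. Both inequalities pass to the limit for $s\le\eta/2$. This proves the claim.

The measure $\nu^*$ has exponent $1$ at a point $x\in\operatorname{int}J^*$ with $T^Nx=c$. Apply the claim there, and then repeatedly with $x=c$ and $k=0$. We obtain exponents tending to zero, which contradicts $\beta\ge\alpha$. ∎

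For the converse, let $\mathcal H$ be the closed convex hull in $L^1(m)$ of all the densities $\rho_P$. Since $\mathcal L_0\rho_P$ is a convex combination of such densities, $\mathcal L_0\mathcal H\subset\mathcal H$. We have $1\in\mathcal H$, and $h\in\mathcal H$ by (3).

**Proposition 1.2.2** *Assume that no critical point is recurrent and that $T$ has big images. Then $h$ is bounded below, and $\mathcal H$ contains the density of every $\mu_P$. There are $K>0$ and $\gamma,\zeta<1$ such that*
$$\int_Zu\,dm\le K\gamma^j,\qquad\|\mathcal L_0^nu-h\|_1\le K\zeta^n\qquad(u\in\mathcal H,\ Z\in\mathcal P_j).$$

*Proof.* Let $\eta=\inf|D_P|$. Any short interval $U\subset D_P$ lies in a subinterval of $D_P$ of length $\min(\eta,\delta_0)$. So (4) gives $m_P(U)\le K|U|^\alpha$. Lemma 1.1.1 then gives $m_P(Z)\le K\gamma^j$, which is the first estimate.

Choose $\varepsilon$ so that the two end intervals of $D_P$ of length $\varepsilon$ together carry at most half of $m_P$, for every $P$. Then $\rho_P\ge1/2$ at some point at distance at least $\varepsilon$ from $\partial D_P$. By (1) and covering, there are $\kappa,\kappa_0>0$ and $N$ such that
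$$\rho_P\ge\kappa\ \text{ on }D_P,\qquad\mathcal L_0^N\rho_P\ge\kappa_0\ \text{ on }I.\tag{7}$$

*Approximation by step functions.* Fix $\gamma<\theta_0<\theta<1$. We show that
$$\|(1-E_{k+j})(\rho_P\mathbf 1_Z)\|_1\le K\theta_0^j\,m_P(Z)\qquad(P\in\mathcal P_n,\ Z\in\mathcal P_k,\ j\ge1).\tag{8}$$
We may assume that $U=Z\cap D_P$ is nonempty. Consider the cylinders $Y\in\mathcal P_{k+j}$ meeting $U$. By stability, $m_P(Y)\le K\gamma^jm_P(Z)$. Hence the two extreme cylinders contribute at most $K\gamma^jm_P(Z)$ to (8). Each other $Y$ lies in $U$ and contributes
$$2\int_Y(E_{k+j}\rho_P-\rho_P)_+\,dm\le2m_P(Y)\operatorname{osc}_Y\log\rho_P .$$

For an extreme $Y$, the map $T^j$ sends $T^k(Y\cap U)$ onto $D_{P\cap T^{-n}Y}$, so $|T^k(Y\cap U)|\ge\eta\Lambda^{-j}$. By (7) applied to $Z$,
$$|Y\cap U|\ge\kappa\eta\Lambda^{-j}|Z|\ge\kappa\eta\Lambda^{-j}|U|.$$
The inner cylinders stay at least this far from $\partial U$. Integrating the last bound in (1), we find that the oscillations of $\log\rho_P$ on them sum to at most $Kj$. The total contribution is at most $Kj\gamma^jm_P(Z)$, which proves (8).

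*A Lasota–Yorke inequality.* We have $\mathcal L_0^n\mathbf 1_{P\cap T^{-n}Z}=|P|\rho_P\mathbf 1_Z$. So (8) shows that, for $\mathcal P_{n+k}$-measurable $u$ and all $i\ge0$,
$$\|(1-E_i)\mathcal L_0^nu\|_1\le K\min(1,\theta_0^{i-k})\|u\|_1 .$$
Define $[u]=\sup_{i\ge0}\theta^{-i}\|u-E_iu\|_1$. Then $[\rho_P]\le K$ for all $P$. If $[u]<\infty$, write $u=E_nu+\sum_{k\ge1}u_k$ with $u_k=(E_{n+k}-E_{n+k-1})u$. We have $\|u_k\|_1\le2\theta^{n+k-1}[u]$ and $\sum_k\theta^k\min(1,\theta_0^{i-k})\le K\theta^i$. Hence
$$[\mathcal L_0^nu]\le K_1\theta^n[u]+K_1\|u\|_1 .\tag{9}$$

*Contraction.* If $\int u\,dm=0$ and $n\ge N$, then
$$\mathcal L_0^nE_{n-N}u=\sum_{P\in\mathcal P_{n-N}}\Big(\int_Pu\,dm\Big)(\mathcal L_0^N\rho_P-\kappa_0).$$
By (7), this gives
$$\|\mathcal L_0^nu\|_1\le(1-\kappa_0)\|u\|_1+\theta^{n-N}[u].\tag{10}$$
We combine (9) and (10) in a weighted norm, as in [HM]. For a large fixed $n$, the operator $\mathcal L_0^n$ contracts the norm $\|u\|_1+\frac{\kappa_0}{2K_1}[u]$ by the factor $1-\kappa_0/2$ on functions of zero integral. Therefore $\|\mathcal L_0^n(\rho_P-\rho_{P'})\|_1\le K\zeta^n$ for all $P,P',n$. This extends to any two elements of $\mathcal H$, and taking one of them to be $h$ gives the second estimate.

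By (7), $h=\mathcal L_0^Nh\ge\kappa_0$. Finally $\mathcal L_0^j1\to h$, so for $P\in\mathcal P_k$,
$$\frac{d\mu_P}{dm}=\lim_{j\to\infty}\frac{\mathcal L_0^{k+j}\mathbf 1_{T^{-j}P}}{m(T^{-j}P)}\in\mathcal H.\qquad∎$$

**Theorem 1.2.3** *Let $T$ satisfy Assumption 1. If no critical point is recurrent and $T$ has big images, then $\Phi^+(n)\le\phi^+(n)\le K\zeta^n$ with $\zeta<1$. Otherwise, for every $n$,*
$$\phi^+(n)=1,\qquad\Phi^+(n)\ge1-\max_i\mu(A_i)>0 .$$

*Proof.* The first assertion is Proposition 1.2.2 applied to the densities of the $\mu_P$.

Otherwise, Proposition 1.2.1 gives cylinders $P_q$ with $\mu_{P_q}\to\delta_x$ for some $x$. For fixed $n$ we have $T^n_*\mu_{P_q}\to\delta_{T^nx}$. Testing on small neighbourhoods of $T^nx$ yields $\phi^+(n)=1$.

No critical point is periodic, so $T^nx\notin\mathrm{Cr}$ for all large $n$. Some $\overline{A_i}$ is then a neighbourhood of $T^nx$ in $I$, and $\Phi^+(n)\ge1-\mu(A_i)$. Since $\Phi^+$ is nonincreasing, the stated bound holds for all $n$. Finally, $\mu(A_i)=1$ would give cylinders of full measure and arbitrarily small length, which is impossible. ∎

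## 1.3 Backward mixing and the potential

Under growth conditions on the critical orbit, $h$ is known to have a singularity at each postcritical point (see for example [Ru]). We show that a contracting potential allows only finitely many singularities. No regularity of $h$ is assumed. The count of inverse branches is modelled on the one used in [FLM, Ly] for the measure of maximal entropy.

**Proposition 1.3.1** *If $\|g_n\|_\infty<1$ for some $n$, then $T$ is postcritically finite.*

*Proof.* The sequence $\|g_j\|_\infty$ is submultiplicative and bounded by $1$, so it is summable. For $Z\in\mathcal P_j$ we have, $m$-almost everywhere,
$$\mathcal L_0^j(h\mathbf 1_Z)\le\|g_j\|_\infty h.\tag{11}$$
Choose $M$ with $2|S|\sum_{j>M}\|g_j\|_\infty\le1/2$. Let $V_M=\bigcup_{j=0}^MT^jS$, and let $U$ be a component of $I\setminus V_M$.

Call $P\in\mathcal P_n$ *bad* if $D_P$ has an endpoint in $U$. The corresponding endpoint $x$ of $P$ satisfies $T^{n-j}x\in S$ for some $1\le j\le n$. Since $T^nx\in U$, we have $j>M$. Thus $P\subset T^{-(n-j)}Z$, where $Z$ is one of the at most $2|S|$ cylinders of depth $j$ with an endpoint in $S$. By invariance,
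$$\mathcal L_0^n(h\mathbf 1_{T^{-(n-j)}Z})=\mathcal L_0^j(h\mathbf 1_Z).$$
So (11) gives $\sum_{P\text{ bad}}\mathcal L_0^n(h\mathbf 1_P)\le h/2$.

If $P$ is not bad, then $D_P$ contains $U$ or is disjoint from it. Hence, almost everywhere on $U$,
$$\frac h2\le\sum_{P\in\mathcal P_n,\ D_P\supset U}\mathcal L_0^n(h\mathbf 1_P)\le h .$$
Let $h_n$ be the sum of $\mu(P)\rho_P$ over the same cylinders. By (3), its difference with the sum above tends to zero almost everywhere along a subsequence. By (1), $h_n(y)\le\operatorname{dist}(y,\partial U)^{-2}h_n(x)$ for all $x,y\in U$. In the limit,
$$h(y)\le2\operatorname{dist}(y,\partial U)^{-2}h(x)\qquad\text{for almost all }x,y\in U.$$

So $h$ is locally essentially bounded outside $V_M$. It is also bounded below on any $U$ with $\mu(U)>0$. By covering, $h\ge\kappa>0$ on $I$. Then $h=\mathcal L_0^jh\ge\kappa\mathcal L_0^j1$. For $c\in\mathrm{Cr}$ and $j\ge1$, the function $\mathcal L_0^j1$ is essentially unbounded near $T^jc$. Hence $T^jc$ belongs to the finite set $V_M$ for every $j$. ∎

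**Proposition 1.3.2** *If $T$ is postcritically finite, there are $K>0$ and $\zeta_1<1$ such that*
$$\|g_n\|_\infty\le K\zeta_1^n,\qquad\|\mathcal L_0^nu/h-1\|_\infty\le K\zeta_1^n\quad(u\in\mathcal H).$$

*Proof.* Proposition 1.2.2 applies. Let $\eta$ be the smallest gap of $V$, so that $|D_P|\ge\eta$, and put $\delta_1=\min(\delta_0,\eta/2)$.

We first show that $\rho_P\le Kh$ for all $P\in\mathcal P_n$. At distance at least $\delta_1$ from $\partial D_P$, this follows from (1) and the lower bound on $h$. Now let $y\in D_P$ be at distance $t\le\delta_1$ from an endpoint $v=T^nx$, where $x\in\partial P$. Put $L=\ell_n(x)$. By (1) and the last assertion of Lemma 1.1.3,
$$\rho_P(y)\le4m_P([v,y])/t\le Kt^{1/L-1}.$$
On the other hand, non-flatness gives a constant $c_P>0$ such that
$$h(y)\ge\kappa_0\mathcal L_0^n\mathbf 1_P(y)\ge c_P\,t^{1/L-1}.$$
No orbit visits a critical point twice, so only finitely many triples $(v,\text{side},L)$ occur. Choosing one cylinder for each triple makes the lower bound uniform. Thus $\rho_P\le Kh$, and so $u\le Kh$ for all $u\in\mathcal H$. Applied to the density of $\mu_Z$, this gives
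$$\mathcal L^k\mathbf 1_Z\le K\mu(Z)\le K\gamma^k\qquad(Z\in\mathcal P_k).\tag{12}$$
This is the bound on $g_k$.

Put $r=\eta\Lambda^{-k}/3$ and $I_r=\{y\in I:\operatorname{dist}(y,V)\ge r\}$. On $I_r$, (1) gives $\rho_P\le2/r$ and $|\rho_P'|\le4/r^2$. Hence $w=\mathcal L_0^nu-h$ is $8/r^2$-Lipschitz on each component of $I_r$. These components have length at least $r$. Averaging over an interval of length $s=r\zeta^{n/2}$, we obtain
$$\sup_{I_r}|w|\le\|w\|_1/s+8s/r^2\le K\zeta^{n/2}\Lambda^k .$$

Outside $I_r$ we have $|w|/h\le K$. Cylinders of depth $k$ have length at least $3r$, so $I\setminus I_r$ meets at most $2|V|$ of them. Using (12) and $h\ge\kappa_0$,
$$\|\mathcal L_0^{n+k}u/h-1\|_\infty=\|\mathcal L^k(w/h)\|_\infty\le K\zeta^{n/2}\Lambda^k+K\gamma^k .$$
It remains to take $k$ equal to a small fixed proportion of $n+k$. ∎

**Theorem 1.3.3** *Let $T$ satisfy Assumption 1. If $T$ is postcritically finite, then $\psi(n)$, $\phi^-(n)$, $\Phi^-(n)$ and $\|g_n\|_\infty$ decay exponentially. Otherwise, for every $n\ge1$,*
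$$\psi(n)=\infty,\qquad\phi^-(n)=1,\qquad\Phi^-(n)\ge\tfrac12,\qquad\|g_n\|_\infty=1 .$$
*In the latter case we also have, for every Borel set $B$ and for $f(x)=e^{2\pi ix}$,*
$$\|\mathcal L^n\mathbf 1_B-\mu(B)\|_\infty\ge\min(\mu(B),1-\mu(B)),\qquad\|\mathcal L^nf-\mu(f)\|_\infty\ge1-|\mu(f)|>0.\tag{13}$$

*Proof.* Suppose that $T$ is postcritically finite. Proposition 1.3.2, applied to the densities of the $\mu_P$, bounds $\psi$ and hence $\phi^-$. Up to a finite set, an interval $[0,t]$ lies between two unions of cylinders of depth $k$ which differ by at most one cylinder. Therefore
$$\|\mathcal L^{k+n}\mathbf 1_{[0,t]}-\mu([0,t])\|_\infty\le\psi(n)+K\gamma^k .$$
A function of variation at most $1$ is almost everywhere a constant plus an integral of such indicators against a signed measure of total variation at most $1$. So the same bound holds for $\Phi^-(k+n)$.

Suppose now that $T$ is not postcritically finite. By Proposition 1.3.1, the set $G_n=\{g_n>1-\varepsilon\}$ has positive measure for all $n$ and $\varepsilon>0$. If $\mu(G_n\cap B)>0$, then $\mathcal L^n\mathbf 1_B>1-\varepsilon$ on $T^n(G_n\cap B)$, which has positive measure. Otherwise the same holds for the complement of $B$. Also $|\mathcal L^nf|\ge1-2\varepsilon$ almost everywhere on $T^nG_n$. Letting $\varepsilon\to0$ proves (13). Taking $B=[0,t]$ with $\mu(B)=1/2$ gives $\Phi^-(n)\ge1/2$.

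Finally, for each $k$, some $Z\in\mathcal P_k$ meets $G_{k+n}$ in positive measure. Then $\|\mathcal L^{k+n}\mathbf 1_Z\|_\infty\ge1-\varepsilon$, while $\mu(Z)\to0$ as $k\to\infty$. Thus $\phi^-(n)=1$ and $\psi(n)=\infty$. ∎

**Remark 1** By (13), an infinite critical orbit rules out decay against $L^1$ for every space $\mathcal C$ that contains a nontrivial indicator function or the trigonometric polynomials. This includes the Hölder and Lipschitz spaces.

## 1.4 Unimodal maps and the logistic family

**Lemma 1.4.1** *If $\omega(c)\cap\mathrm{Cr}=\emptyset$ for every $c\in\mathrm{Cr}$, then $T$ has big images.*

*Proof.* By Lemma 1.1.2, there is $\delta>0$ such that $|v-c|\ge\delta$ whenever $v\in V$, $c\in\mathrm{Cr}$ and $v\ne c$. Let $P\in\mathcal P_n$ with $n\ge1$, and let $i\le j<n$ be the first times at which its two endpoints fall in $S$.

If $j=0$, then $P$ is a component of $I\setminus S$. If $j\ge1$, the point of $S$ first reached at time $j$ is critical, because preimages of $0$ and $1$ lie in $S$. The other endpoint of $T^jP$ lies in $V$, so $|T^jP|\ge\delta$. In both cases covering bounds $|D_P|$ from below. ∎

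Together with Theorems 1.2.3 and 1.3.3, this gives the classification for one critical point.

**Corollary 1.4.2** *Let $T$ satisfy Assumption 1 and have a single critical point $c$.*

1. *If the orbit of $c$ is finite, all the coefficients of Definition 1 decay exponentially.*
2. *If $c$ is non-recurrent with an infinite orbit, then $\Phi^+$ and $\phi^+$ decay exponentially, while $\phi^-\equiv1$, $\psi\equiv\infty$ and $\Phi^-\ge1/2$.*
3. *If $c$ is recurrent, then $\phi^+\equiv\phi^-\equiv1$ and none of the coefficients tends to zero.*

Consider $T_a(x)=ax(1-x)$ on its core $[T_a^2(\frac12),T_a(\frac12)]$, rescaled to $I$. Let $\mathcal A$ be the set of parameters for which Assumption 1 holds. It has positive Lebesgue measure [J, Y].

**Corollary 1.4.3** *Within $\mathcal A$, case 1 occurs for at most countably many parameters, case 2 for an uncountable set of measure zero, and case 3 for almost every parameter.*

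*Proof.* In case 1, $a$ is a root of one of the nonzero polynomials $T_a^i(\frac12)-T_a^j(\frac12)$, $i>j$. Sands [Sa] proved that the parameters with a non-recurrent critical point and no periodic attractor form a null set.

It remains to find uncountably many parameters in case 2. Consider the sequences $RLLLw$, where $w$ is an infinite concatenation of the words $R$ and $RL$. They are shift-maximal and not periodic. By kneading theory [MS], each is the kneading sequence of a logistic map with only repelling cycles. The word $LL$ does not occur in $w$. So the critical point is not recurrent, and there is no renormalization of period at least $4$. The first four letters exclude periods $2$ and $3$. The map is therefore covering on its core. A logistic map with only repelling cycles and a non-recurrent critical point has an absolutely continuous invariant probability [Mi]. These uncountably many parameters thus belong to $\mathcal A$, and at most countably many of them fall in case 1. ∎

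**Remark 2** In case 1, the typicality and conditional typicality bounds of [Ma, Theorem 1.2.1] apply. In case 2 the time reversal used there is unavailable, but [Ma, Proposition 1.1.1] applies directly to the blocks $(\xi_j,\dots,\xi_{j+k-1})$, with the oscillation as semi-norm. Their coefficients sum to at most $k+\sum_n\phi^+(n)$. Hence, for $P\in\mathcal P_k$ with $k\ge1$,
$$\mathbb P\Big(\Big|\frac1n\sum_{j<n}\mathbf 1_P(X_j)-\mu(P)\Big|>t\Big)\le e^{1/e}\exp\Big(-\frac{t^2n}{Kk}\Big).$$
In case 3 the hypothesis fails in both directions of time. This does not exclude exponential inequalities obtained by other methods, such as those of [CG] for Young towers.
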